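# Sparseness Projections of Read-Only Vectors in Constant Space: Matching Time Bounds for Large Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thom, Rapp, and Palm showed that projections onto level sets of Hoyer's sparseness measure can be computed by bisection with a constant number of registers. For $n$ entries of $w$ bits each, their method takes time $O(nw)$. This paper studies how much of the factor $w$ can be removed when the input is read-only and the target sparseness $\sigma^*$ is fixed. The decisive quantity is the *margin* $m$, the number of nonzero entries of the projection in excess of the least number that $\sigma^*$ permits. We give an exact randomized algorithm that uses $O(1)$ words and has expected time $O(nw/\log m)$ whenever $m\ge w^{16}$. Conversely, let $w\ge20\log n$ and let $m\le\sigma^*n/4$ be large. Then every randomized algorithm with at most $(\log m)^{3/2}$ bits of memory needs expected time $\Omega(n\min\{w/\log m,\ \log\log m/\log\log\log m\})$, however it chooses the entries it reads. The bounds match for $w\le\log m\cdot\log\log m/\log\log\log m$. Without an assumption on the margin, linear time with $O(1)$ words is impossible already for entries of $\Theta(\log n)$ bits.

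## 1 Introduction

Learning under an explicit sparseness constraint requires a projection after every update or for every sample (Hoyer 2004). The cost of this projection therefore enters directly into the cost of learning. Thom et al. (2015) reduced it to finding the zero of a monotone function of one variable. Their algorithm needs only a few registers and leaves the input untouched until the zero is known.

Its linear running time rests on treating the machine precision as a constant. It is natural to ask whether a better algorithm could do without this assumption, and if not, what the true cost of precision is.

### 1.1 Sparseness Projections and Their Margin

Hoyer's measure is $\sigma(x)=(\sqrt n-\|x\|_1/\|x\|_2)/(\sqrt n-1)$. Fix a rational target $\sigma^*\in(0,1)$ and put
$$\kappa:=\big(\sqrt n-\sigma^*(\sqrt n-1)\big)^2,\qquad T:=\{s\in\mathbb R^n_{\ge0}\mid\|s\|_1=\sqrt\kappa,\ \|s\|_2=1\}.$$
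We call $x\in\mathbb R^n_{\ge0}$ *admissible* if $\sigma(x)<\sigma^*$ and $x$ has a unique projection $p$ onto $T$. The case $\sigma(x)\ge\sigma^*$ needs no root-finding.

For admissible $x$, the Representation Theorem of Thom et al. (2015) states that $p$ is a positive multiple of $\max(x-\alpha^*,0)$ for exactly one offset $\alpha^*$, which lies in $(0,\max_ix_i)$. They also give a closed form for $\alpha^*$ in terms of the size, the sum and the sum of squares of $x$ on the support of $p$. The task is thus to find this support.

Every point of $T$ has at least $\kappa$ nonzero entries by the Cauchy–Schwarz inequality. We define the *margin* of $x$ as
$$\mu(x):=\|p\|_0-\kappa .$$

### 1.2 Constant Space and Machine Precision

The entries of $x$ are integers from $\{0,\dots,2^w-1\}$, where $w\ge\log n$. All logarithms are binary. The input can be read in any order but cannot be modified.

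Our algorithm runs on a random access machine with words of $\Theta(w)$ bits. Integer arithmetic and drawing a uniform index take constant time.

The lower bound holds in the more permissive model of branching programs. Only reads are charged, and each read returns a whole entry. Between reads, the algorithm may compute anything. It has *$S$ bits of memory* if it carries at most $S$ bits, besides the number of reads so far, from one read to the next. A randomized algorithm is a probability distribution over such algorithms.

### 1.3 Contributions of this Paper and Related Work

Bisection for the offset goes back to Liu and Ye (2009) in the case of the simplex, and to Thom and Palm (2013) and Thom et al. (2015) in the case of Hoyer's measure. It costs $O(nw)$ in our setting. Liu et al. (2019) develop further root-finding methods. Pivoting projects onto the simplex in expected linear time, but it rearranges or copies the input (Duchi et al. 2008).

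This paper first improves the bound $O(nw)$ by the factor $\log\mu(x)$ for $\mu(x)\ge w^{16}$. The algorithm corrects one exact evaluation with small random samples. Related uses of sampling appear in selection (Floyd and Rivest 1975) and in variance reduction (Johnson and Zhang 2013).

We then prove that this factor is the best possible in the range stated in the abstract. The closest earlier lower bounds concern the median. They restrict the algorithm to sequential passes (Munro and Paterson 1980; Chakrabarti et al. 2008), to comparisons (Chan 2010), or to an order of reads that ignores the data (Beame et al. 2015). We impose none of these restrictions.

Superlinear bounds for unrestricted programs are known for other problems (Beame et al. 2001; Ajtai 2002; Beame et al. 2003). As Beame et al. (2015) point out, those methods also apply to nondeterministic programs and hence fail if a guessed answer can be checked in one pass. This is the case for the projection.

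Our proof borrows several ideas. Resampling entries that are read only during a few time blocks comes from the three papers on unrestricted programs just cited. The induction follows the pattern of pointer chasing (Nisan and Wigderson 1993). Running many queries at once is familiar from succinct data structures (Gál and Miltersen 2007), and we select the queries by dependent random choice (Fox and Sudakov 2011).

Section 2 presents the algorithm, Section 3 the lower bound, and Section 4 concludes. The technical proofs are collected in the appendices.

## 2 Faster Projections through Sampling

This section first relates the margin to the slope of the auxiliary function and then turns this relation into an algorithm.

### 2.1 Slope of the Auxiliary Function

Let $\ell_1(\alpha)$ and $\ell_2(\alpha)$ be the two norms of $\max(x-\alpha,0)$, and let $d(\alpha)$ be the number of its nonzero entries. Thom et al. (2015) use the non-increasing function $\ell_1/\ell_2-\sqrt\kappa$. We work with
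$$\varphi(\alpha):=\ell_1(\alpha)-\sqrt\kappa\,\ell_2(\alpha),$$
which has the same sign. At an integer, this sign can be determined exactly in one pass by squaring.

**Lemma 1.** *Let $0\le\alpha<\max_ix_i$.*

*(a) If $\varphi(\alpha)=0$, then the projection is unique and is a positive multiple of $\max(x-\alpha,0)$.*

*(b) If $\alpha$ is not an entry of $x$, then $-\varphi'(\alpha)\ge(d(\alpha)-\kappa)/2$.*

*Proof.* (a) Put $q:=\max(x-\alpha,0)$, so that $q/\|q\|_2\in T$. For $s\in T$ we have $x^Ts\le\alpha\sqrt\kappa+q^Ts\le\alpha\sqrt\kappa+\|q\|_2$, with equality throughout exactly for $s=q/\|q\|_2$. Maximizing $x^Ts$ on $T$ minimizes the distance to $x$.

(b) We have $-\varphi'=d-\sqrt\kappa\,\ell_1/\ell_2\ge d-(\kappa+\ell_1^2/\ell_2^2)/2$, and $\ell_1^2/\ell_2^2\le d$. ∎

### 2.2 Projection Algorithm

Given a guess $m$ for the margin, one *run* of the algorithm has three steps.

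(a) Find an integer $b>\alpha^*$ such that at least $\kappa+m/2$ entries are at least $b$. Then $\varphi$ is steep on all of $[0,b]$.

(b) Evaluate $\varphi(b)$ exactly. Carry out a complete bisection in which each difference $\varphi(\alpha)-\varphi(b)$ is estimated from only $\lceil n/w\rceil$ random entries. Move $b$ to the result and repeat.

(c) Accept if the exact test $\varphi(b-1)\ge0>\varphi(b)$ succeeds. The support of $p$ is then $\{i\mid x_i\ge b\}$.

Only entries between $\alpha$ and $b$ contribute to the sampling error in step (b), and the same entries increase the slope. The *relative* error is therefore small. Each repetition costs $O(n)$ and divides $|\varphi(b)|$ by $m^{1/4}$.

**Theorem 2.** *There is a randomized algorithm with $O(1)$ words of memory that always finds the support of the projection of an admissible read-only vector $x$. Its time is always $O(nw)$. If $\mu(x)\ge w^{16}$, its expected time is $O(nw/\log\mu(x))$. The margin need not be known in advance.*

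The proof is in Appendix A. In particular, the expected time is linear for $w=O(\log n)$ and $\mu(x)=n^{\Omega(1)}$.

## 3 A Lower Bound for Arbitrary Access Patterns

We first bound a combinatorial problem in which each of $K$ sums determines which sum matters next. We then encode this problem into the offset $\alpha^*$, spending $O(\log m)$ bits of precision on each sum.

### 3.1 The Hidden Pointer Problem

Let $N=2^L$ with $L$ large, and let $K\le\log L/(100\log\log L)$ be a power of two. Put
$$\delta:=\frac1{140K},\qquad k:=\frac K\delta,\qquad B_{-1}:=2^{\lceil L^{0.9}\rceil},\qquad B_j:=B_{j-1}^{16k}\quad(0\le j<K).$$
Since $(16k)^K\le L^{1/20}$, the product of all $B_j$ is $N^{o(1)}$.

Consider the tree of depth $K$ whose nodes of depth $j<K$ have $B_j$ children. Its inner nodes are called *keys*. An input $X$ is an array of $N$ cells, each holding a key and a *payload* from $\{0,\dots,N^3-1\}$. Each depth receives $N/K$ cells, shared equally among its keys.

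For a key $v$ of depth $j$, write the sum of its payloads as $o_v+\pi_v$, where $B_j$ divides $o_v$ and $0\le\pi_v<B_j$. The *pointer* $\pi_v$ selects a child of $v$. Following the pointers from the root gives a path $v_0,\dots,v_K$, and the task is to name the leaf $v_K$.

Call $X$ *regular* if all payloads lie in $[N,N^3-N)$. At most a fraction $2/N$ of all inputs are irregular. By averaging, we can fix the numbers $o_v$ so that the same holds within the set $\Omega$ of inputs having these values. From now on, $X$ is uniform on $\Omega$.

A *staged procedure* runs for $K$ *epochs*, numbered from $0$, each consisting of $r:=2^{\lfloor L/2\rfloor}$ stages. Each stage is a decision tree of depth at most $N/(2r)$, selected by the stage number and the current state, and it ends in a new state. The final state determines the output.

**Theorem 3.** *For all large $L$, a staged procedure whose states have $S\le2L^{3/2}$ bits names $v_K$ with probability at most $1/10$.*

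The proof in Appendix B shows by induction that the pointer of $v_j$ is still undetermined after epoch $j$. If so, there are many variants of the input that reach the same state but have different nodes $v_{j+1}$. We run the next epoch on all these variants and find, for each of their nodes, one cell that none of these runs reads. In the past, the cells found were read only during a few short time blocks. The states at the ends of those blocks are too small to describe the pointers of all variants.

### 3.2 Consequences for the Projection

**Theorem 4.** *For each $\sigma^*$ there are constants $c>0$ and $m_0$ with the following property. Let $m_0\le m\le\sigma^*n/4$ and $w\ge20\log n$. Suppose a randomized algorithm with at most $(\log m)^{3/2}$ bits of memory outputs $\|p\|_0$ with probability at least $2/3$ for every admissible $w$-bit vector with $m\le\mu(x)\le2m$. Then on one of these vectors its expected number of reads is at least*
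$$c\,n\cdot\min\left\{\frac w{\log m},\ \frac{\log\log m}{\log\log\log m}\right\}.$$

The proof is in Appendix C. An algorithm that outputs the projection entry by entry can count the nonzero entries with $\log n$ extra bits, so the bound carries over to computing $p$.

**Corollary 5.** *Let $n$ be large, $m\le\sigma^*n/4$, and*
$$20\log n\le w\le\log m\cdot\frac{\log\log m}{\log\log\log m}.$$
*With $O(1)$ words of memory, the optimal expected time for projecting admissible read-only vectors of margin at least $m$ is $\Theta(nw/\log m)$.*

*Proof.* In this range, $m\ge w^{16}$ and $w=o((\log m)^{3/2})$. Apply Theorems 2 and 4. ∎

**Corollary 6.** *Let $w=\lceil20\log n\rceil$. With at most $(\log n)^{1.4}$ bits of memory, projecting all admissible read-only vectors requires expected time $\Omega(n\log\log n/\log\log\log n)$ in the worst case.*

*Proof.* Apply Theorem 4 with $\log m=\lceil\log n\cdot\log\log\log n/\log\log n\rceil$. ∎

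## 4 Conclusions

In the range of Corollary 5, bisection can be accelerated by the logarithm of the margin and by no more. For words of $\Theta(\log n)$ bits, a polynomial margin permits linear time in constant space, while the general problem does not. The finite-precision assumption in the analysis of Thom et al. (2015) therefore cannot be dropped for read-only input, whichever algorithm is used.

The lower bound stops growing at $\log\log m/\log\log\log m$ reads per entry, and we do not determine the complexity beyond that point. It does not cover algorithms that may rearrange their input. All results are asymptotic, and no claim is made about running times on actual machines.

## Appendix A: Technical Details and Proofs for Section 2

We may assume that $w$ is large. Consider a run with $w^8\le m\le\mu(x)$, and put $\varepsilon:=m^{-1/4}$.

### Sampling Error

Let $\Sigma$ be a sum of $n$ terms from $[0,D]$. Its unbiased estimate from $\lceil n/w\rceil$ independent uniform indices has variance at most $wD\Sigma$. By Chebyshev's inequality, the error is at most
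$$\tfrac1{100}\,m^{1/4}\sqrt{D\Sigma}\tag{1}$$
except with probability $O(w^{-3})$. A run makes $O(w^2)$ estimates, each from fresh samples. Hence all of them satisfy (1) with probability $1-O(1/w)$, which we now assume.

### Step (a)

Give entry $i$ the tag $nx_i+i-1$. The tags are distinct. Let $C(\tau)$ count those that are at least $\tau$, and put $k_0:=\lceil\kappa+3m/4\rceil$.

We maintain an integer $\tau_0$, initially $0$, and compute $e:=|C(\tau_0)-k_0|$ exactly. While $e>m/5$, we bisect the integers in $[0,n2^w]$, comparing an estimate of $C(\tau)$ with $k_0$. The estimate is $C(\tau_0)$ plus or minus the sampled number of tags between $\tau$ and $\tau_0$.

With $\Delta:=|C(\tau)-k_0|$, the error is at most $m^{1/4}\sqrt{\Delta+e}/100\le\varepsilon(\Delta+e)/40$ by (1). A comparison can thus be wrong only if $\Delta\le\varepsilon e/20$. The bisection ends with adjacent integers, whose counts differ by at most one. Taking the lower one as the new $\tau_0$ replaces $e$ by at most $\varepsilon e/20+1\le\varepsilon e$.

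After $O(\log n/\log m)$ rounds we have $e\le m/5$. Put $b:=\lfloor\tau_0/n\rfloor$. Then
$$|\{i\mid x_i\ge b\}|\ge\kappa+m/2\tag{2}$$
and $d(b)\le C(\tau_0)<\kappa+m\le d(\alpha^*)$, so $b>\alpha^*$.

### Step (b)

By (2) and Lemma 1(b), $\varphi$ decreases with slope at most $-m/4$ on $[0,b]$. A round starts with the exact test $\varphi(b-1)\ge0$, and the step ends if the test succeeds. Otherwise $\Phi:=-\varphi(b)\ge m/4$. One pass gives the number, sum and sum of squares of the entries that are at least $b$.

For an integer $\alpha\in[0,b)$, put $D:=b-\alpha$, $\Gamma:=\varphi(\alpha)-\varphi(b)$, and
$$f_1:=\sum_{\alpha<x_i<b}(x_i-\alpha),\qquad f_2:=\sum_{\alpha<x_i<b}(x_i-\alpha)^2 .$$
These two sums are the only unknown parts of $\ell_1(\alpha)$ and $\ell_2(\alpha)^2$. Integrating Lemma 1(b) and using (2) gives
$$\Gamma\ge\tfrac12\,(f_1+mD/2)\ge\sqrt{f_1mD/2}.\tag{3}$$

We sample $f_1$ and $f_2/D$. Both have terms in $[0,D]$, and both are at most $f_1$. The known part of $\ell_2(\alpha)^2$ is at least $\kappa D^2$. An error in $f_2/D$ therefore causes at most the same error in $\sqrt\kappa\,\ell_2(\alpha)$. By (1) and (3), the resulting estimate of $\Gamma$ is off by at most $0.03\,\varepsilon\Gamma$.

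Square roots are evaluated so that their total rounding error is $O(1)$, which takes $O(w)$ operations. Since $\Gamma,\Phi\ge m/4$, we obtain $\Gamma/\Phi$ with relative error at most $\varepsilon/20$.

Now bisect $[0,b]$, comparing the estimate of $\Gamma/\Phi$ with $1-\varepsilon/4$. This ends with an integer $a$ such that $\varphi(a+1)<0$ and $\varphi(a)\ge-\varepsilon\Phi$. If $\varphi(a)\ge0$, set $b:=a+1$, and the next test ends the step. Otherwise set $b:=a$, which preserves (2) and reduces $\Phi$ to at most $\varepsilon\Phi$. Initially $\Phi\le n2^w$, so there are $O(w/\log m)$ rounds.

### Proof of Theorem 2

A round of either step takes time $O(n+w^2)=O(n)$ and uses $O(1)$ words. Every run is stopped after the number of rounds derived above. Whatever the guess was, success of the exact test in step (c) places a zero of $\varphi$ in $[b-1,b)$. By Lemma 1(a), the reported support is then correct.

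Try the guesses $m=2^{2^i}\in[w^8,n]$ in decreasing order, and use ordinary bisection if none succeeds. The costs of the runs grow geometrically, and the total is $O(nw)$.

If $\mu(x)\ge w^{16}$, the first guess not exceeding $\mu(x)$ is at least $\sqrt{\mu(x)}$. The time up to and including this run is $O(nw/\log\mu(x))$. The run fails with probability $O(1/w)$, which adds $O(n)$ to the expectation. ∎

## Appendix B: Technical Details and Proofs for Section 3.1

### Adaptive Reading

Suppose the law of an array is invariant under permutations of its positions, and a decision tree reads each position once. By induction on the reads, the contents in reading order have the same law as the array.

Hence, if a fixed number of cells are marked, the number of marked cells in any fixed part of the reading order is hypergeometric. If its mean is $\nu$, it is below $\nu/2$ with probability at most $e^{-\nu/8}$. For $\nu'\ge\nu$, it exceeds $4\nu'$ with probability at most $e^{-\nu'}$ (Hoeffding 1963).

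**Lemma 7.** *Fix at most $2^{N^{1/4}}$ decision trees and numbers $\eta,f\ge N^{-1/8}$. With probability at least $1-1/N$, each of these trees that leaves at least $\eta N$ cells of $X$ unread leaves at least $\eta fN/2$ unread cells of every key that occurs $fN$ times.*

*Proof.* The set $\Omega$ is permutation-invariant. Extend each tree so that it reads all cells, and consider its last $\lceil\eta N\rceil$ reads. A union bound gives the failure probability $N2^{N^{1/4}}e^{-N^{3/4}/8}\le1/N$. ∎

### Views

For $0\le j<K$, divide each epoch into $B_{j-1}$ *$j$-blocks* of equally many consecutive stages. A $j$-block reads at most $N/(2B_{j-1})$ cells, and the $(j+1)$-blocks refine the $j$-blocks. Let $R_j(X)$ be the set of positions read in epoch $j$, padded to size $N/2$ with the smallest other positions.

We introduce the following random objects.

- The *pool* $P_j$ is a list of $M_j:=B_{j-1}^{4k}$ uniform positions, independent of each other and of everything else.
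- The *anchor* $z_j$ is a uniform position outside $R_j(X)$.
- $J_j$ is the set of $j$-blocks in epochs before $j$ that read $z_j$.
- The *hidden set* $H_j$ consists of the positions in $P_j$ whose key has depth $j$ and which are not read outside $J_j$ up to the end of epoch $j$.

The *view* $V_j$ consists of $P_j,z_j,J_j,H_j$, all keys, all payloads outside $H_j$, and the states at both ends of each block in $J_j$.

**Lemma 8.** *The view $V_j$ determines $v_j$ and the computation outside $J_j$ up to the end of epoch $j$. Given $V_j$, the input is uniform on the set $\mathcal C(V_j)$ of all $X'\in\Omega$ with two properties:*

*(a) $X'$ agrees with the keys and payloads in the view.*

*(b) On $X'$, each block of $J_j$, started in its recorded state, reads $z_j$ and ends in its recorded state.*

*Proof.* The node $v_j$ depends only on cells of smaller depth. Let $X'$ satisfy (a) and (b), and follow its computation block by block. A block outside $J_j$ starts in the same state as on $X$ and reads no hidden cell, so it behaves identically. A block in $J_j$ ends in the recorded state. Thus $R_j$, $J_j$, $H_j$ and the whole view are the same as for $X$. Conversely, every input with this view satisfies (a) and (b). The anchor has the same probability $2/N$ for all these inputs. ∎

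Call $X$ *exposed at level $j$* if the actual pointer of $v_j$ has conditional probability greater than $B_j^{-1/2}$ given $V_j$. A view leaves fewer than $B_j^{1/2}$ such pointer values. Let $e_j$ be the probability of exposure. We will show that
$$e_0\le3\delta,\qquad e_{j+1}\le e_j+14\delta.\tag{4}$$
This proves Theorem 3. Indeed, $V_{K-1}$ determines the output, so the success probability is at most $e_{K-1}+B_{K-1}^{-1/2}\le14K\delta=1/10$.

Regularity is used in the following way. In a regular input, choose cells with distinct keys of depth $j$. Each of their payloads can independently take exactly $B_j$ values within $\Omega$, one for each value of its key's pointer.

### The First Epoch

We have $J_0=\emptyset$. By Lemma 7 with $\eta=1/2$ and $f=1/K$, the pool contains a root cell that is unread in epoch $0$, except with probability $\delta$. Take the first such cell.

Changing its payload affects neither this choice nor $V_0$. If $X$ is regular, there are $B_0$ equally likely values, and fewer than $B_0^{1/2}$ of them give exposure. Hence $e_0\le\delta+2/N+B_0^{-1/2}\le3\delta$.

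### Variants of the Input

Fix $j<K-1$ and abbreviate $V:=V_j$, $z:=z_{j+1}$, $P:=P_{j+1}$ and $B:=B_j$. Put
$$g:=\lceil L^{0.8}\rceil,\qquad t:=\lceil\delta g\rceil,\qquad\eta:=\delta^gB^{-2k}.$$
For large $L$ we have $\delta^{-g}\le B$ and $2^{S+g+2}\le B^t$, the latter because $t\log B\ge L^{1.6}$.

Given $(V,z)$, the input is uniform on
$$\mathcal D:=\{X'\in\mathcal C(V)\mid z\notin R_{j+1}(X')\}.$$
Let $X^1:=X$, and draw $X^2,\dots,X^g$ independently and uniformly from $\mathcal D$. We call $X^1,\dots,X^g$ the *variants*. They are exchangeable, and each $(X^a,z,P)$ has the law used to define $V_{j+1}$.

Put $\beta:=|\mathcal D|/|\mathcal C(V)|$. Given $V$, a position $z$ has probability $2\beta/N$, so
$$\Pr(\beta<\delta)\le2\delta.\tag{5}$$

Let $u_a$ be the node $v_{j+1}$ of $X^a$. If $X^1$ is not exposed at level $j$ and $\beta\ge\delta$, another variant has the same node with probability at most $B^{-1/2}/\delta$. Therefore
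$$\Pr(u_1=u_a\text{ for some }a>1)\le e_j+3\delta.\tag{6}$$

Let $J$ be the set of $(j+1)$-blocks in epochs $0,\dots,j$ that lie outside $J_j$ and read $z$. By Lemma 8, these blocks behave identically for all variants. Let $U$ be the set of positions that no variant reads outside $J$ up to the end of epoch $j+1$.

**Lemma 9.** *With probability at least $1-9\delta$, all of the following hold.*

*(a) $X^1$ is regular and $|J|\le k$.*

*(b) No variant reads $z$ within $J_j$.*

*(c) The blocks in $J$ read no position of $P_j$ and do not read $z_j$.*

*(d) $|U|\ge\eta N$.*

*(e) Every key of depth $j+1$ occurs at a position in $P\cap U$.*

*Proof.* There are at most $KN/2$ reads in total, and an anchor equals any given position with conditional probability at most $2/N$. An anchor is thus read in at most $K$ blocks on average, and a pool position in at most $K/2$.

(a) By Markov's inequality, this fails with probability at most $2/N+K/k\le2\delta$.

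(b) The blocks of $J_j$ read at most $|J_j|N/(2B_{j-1})$ cells. By exchangeability, the failure probability is at most $gK/B_{j-1}\le\delta$.

(c) On average, at most $KM_j$ of the $(j+1)$-blocks read $z_j$ or a position of $P_j$. The anchor $z$ is read in one of them with probability at most $KM_j/B\le\delta$, since $M_j=B^{1/4}$.

(d) Given $V$, compare with the experiment in which $z$ is uniform on all positions and the variants are uniform on $\mathcal C(V)$, all independently. Our experiment has density at most $2\beta^{1-g}$ with respect to this one.

For fixed variants, $U$ depends on $z$ only through $J$. There are at most $(KB+1)^k\le B^{2k}$ sets $J$ with $|J|\le k$. In the comparison experiment, the event
$$z\in U,\qquad|J|\le k,\qquad|U|<\eta N$$
thus has probability at most $\eta B^{2k}=\delta^g$. By (5), it has probability at most $2\delta+2\delta^{1-g}\delta^g=4\delta$ in our experiment. Since (b) implies $z\in U$, this bounds the probability that (a) and (b) hold but (d) fails.

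(e) The set $U$ is the unread set of a decision tree on $X^1$, namely the tree that simulates every variant outside $J$. This tree is specified by $J_j$, $J$, $H_j$, the variants' payloads on $H_j$, and the states of $X^1$ at all $(j+1)$-block boundaries. That description has $N^{o(1)}$ bits.

Each key of depth $j+1$ occurs $fN$ times, where $f\ge B^{-3}$. Moreover $\eta f\ge B^{-2k-4}=N^{-o(1)}$. By Lemma 7, except with probability $1/N$, (d) implies that $U$ contains at least $\eta fN/2$ cells of each such key. The pool $P$ is independent of $U$ and has $B^{4k}$ members. It misses one of these keys with probability at most $Ne^{-B/2}$. The two terms together are below $\delta$. ∎

### Counting Exposed Variants

Call an outcome of the experiment *bad* if Lemma 9(a)–(e) hold and there are $t$ variants that have distinct nodes $u_a$ and are all exposed at level $j+1$.

**Lemma 10.** *The probability of a bad outcome is at most $\delta$.*

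*Proof.* An outcome $(P_j,z_j,P,z,X^1,\dots,X^g)$ has probability
$$c_0\,|\mathcal D|^{1-g},\qquad\text{where }c_0:=\Pr(P_j)\Pr(P)\,(2/N)^2/|\Omega|.$$
For a bad outcome, let $I$ index $t$ variants as in the definition. For each $a\in I$, choose $i_a\in P\cap U$ with key $u_a$, and put $A:=\{i_a\mid a\in I\}$.

The *advice* consists of $I$, the places of the $i_a$ in the list $P$, the set $J$, and the end states of its blocks. The number of possible advice values is at most
$$2^g\cdot B^{4kt}\cdot B^{2k}\cdot2^{kS}\le B^{7kt}/4.\tag{7}$$

Fix $P_j,z_j,P,z$, the advice, and the array $X^-$ obtained from $X^1$ by erasing the payloads on $A$. We claim that the bad outcomes with these data have total probability at most $c_0B_{j+1}^{t/2}$.

*The data determine the old view up to $A$.* Since $A\subseteq U$, we can simulate $X^1$ outside $J$ using $X^-$, skipping the blocks of $J$ by means of the advice. By Lemma 9(c), the skipped blocks have no influence on $J_j$ or $H_j$. So $J_j$, $H_j$ and the recorded states of $V$ are determined. The sets $A$ and $H_j$ are disjoint, because their keys have different depths.

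*The other variants cost nothing.* Let $\mathcal E$ be the set of payload assignments to $H_j$ that, inserted into $X^-$, satisfy three conditions:

- They give the prescribed numbers $o_v$ at depth $j$.
- Each block of $J_j$, started in its recorded state, reads $z_j$, avoids $A$, and ends in its recorded state.
- Epoch $j+1$, started in its known state, avoids $A$ and has $z\notin R_{j+1}$.

The set $\mathcal E$ depends only on the fixed data. In every bad outcome with these data, all variants carry assignments from $\mathcal E$, because $A\subseteq U$. By Lemma 8, each member of $\mathcal E$ also yields a member of $\mathcal D$. Hence each such outcome has probability at most $c_0|\mathcal E|^{1-g}$, and there are at most $|\mathcal E|^{g-1}$ choices of assignments for $X^2,\dots,X^g$.

*Few payloads on $A$ give exposure.* Fix these assignments too. By Lemma 9(b), the set $J_{j+1}$ of every variant equals $J$. Its computation outside $J$ can be simulated as before, and its hidden set $H_{j+1}$ contains $A$. Consequently, the view $V_{j+1}$ of every variant is determined without the payloads on $A$. Exposure of $X^a$ confines the pointer of $u_a$, and hence the payload at $i_a$, to fewer than $B_{j+1}^{1/2}$ values. This proves the claim.

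By regularity, each $X^-$ that occurs has exactly $B_{j+1}^t$ completions in $\Omega$. For fixed $A$, there are therefore at most $|\Omega|/B_{j+1}^t$ such arrays. The sum of $c_0|\Omega|$ over all pools and anchors is $4$. Together with (7), the probability of a bad outcome is at most
$$B^{7kt}B_{j+1}^{-t/2}=B^{-kt}\le\delta .$$
∎

If Lemma 9(a)–(e) hold and the outcome is not bad, then at most $t-1\le\delta g$ variants are exposed at level $j+1$ and share their node with no other variant. Taking the expected fraction of exposed variants and using (6), we obtain
$$e_{j+1}\le\delta+9\delta+\delta+(e_j+3\delta).$$
This is (4), and Theorem 3 follows. ∎

## Appendix C: Technical Details and Proofs for Section 3.2

Put $L:=\lfloor\log m\rfloor-6$. Let $K$ be the largest power of two not exceeding
$$\min\left\{\frac w{10\log m},\ \frac{\log L}{100\log\log L}\right\}.$$

### Encoding Pointers into an Offset

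Each cell of $X$ is encoded by two integer entries that depend only on its key and payload. Each leaf receives two fixed entries. There are at most $4N\le m/16$ such entries in total. Define
$$\rho_K:=16,\qquad\rho_j:=32mN^3\rho_{j+1},\qquad s_j:=8m\rho_{j+1}.$$

**Lemma 11.** *Let $v$ be a node of depth $j$ whose subtree has $n_v$ entries. Let $\Lambda(\alpha)=D(\tau-\alpha)$, where $\tau$ is real and $m\le D\le2m-n_v$. The subtree can be encoded so that the following holds for all $X\in\Omega$. Here $a<a'$ are the entries of the leaf reached from $v$.*

*(a) All entries are within $\rho_j$ of $\tau$, and their sum does not depend on $X$.*

*(b) No entry lies strictly between $a$ and $a'$. The function $F(\alpha):=\Lambda(\alpha)+\sum_e\max(e-\alpha,0)$, with the sum over the subtree's entries, satisfies $F(a)\ge2$ and $F(a')\le-2$.*

*(c) The number of entries that are at least $a'$ is an injective function of the leaf reached.*

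*Proof.* We use induction on the height of $v$. For a leaf, take the entries $\lfloor\tau\rfloor\pm8$.

Otherwise let $v$ have $h\le N$ cells. Encode a cell with payload $y$ by the *left* and *right* entries
$$\lfloor\tau\rfloor\mp(\rho_j/2+s_jy).$$
Since $s_jN^3=\rho_j/4$, their distances from $\tau$ lie between $\rho_j/2-1$ and $\rho_j$. Their sum is constant.

Treat the children $c=B_j-1,\dots,0$ in this order. Let
$$\Lambda_c(\alpha):=\Lambda(\alpha)+h\big(\lfloor\tau\rfloor+\rho_j/2-\alpha\big)+s_j(o_v+c)+\sum_e(e-\alpha),$$
where $e$ runs over the entries of the children already treated. By (a), this affine function does not depend on $X$. Its slope meets the hypothesis for child $c$. Encode that child using $\Lambda_c$, and let $\tau_c$ be the zero of $\Lambda_c$.

Since $o_v+c<hN^3$, we have $0\le\Lambda_{B_j-1}(\tau)\le h\rho_j$. Hence $0\le\tau_{B_j-1}-\tau\le\rho_j/16$. Furthermore,
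$$\Lambda_{c-1}(\tau_c)=-s_j+\sum_{e\text{ of child }c}(e-\tau_c)\in[-9m\rho_{j+1},\,-7m\rho_{j+1}].$$
All slopes lie between $-2m$ and $-m$, so $3\rho_{j+1}\le\tau_c-\tau_{c-1}\le9\rho_{j+1}$.

The intervals $[\tau_c-\rho_{j+1},\tau_c+\rho_{j+1}]$ are therefore disjoint, increase with $c$, and lie within $\rho_j/4$ of $\tau$. In particular, they lie between the left and right entries of $v$. This gives (a).

If $\pi_v=c$, then on the interval of child $c$ the function $F$ equals $\Lambda_c$ plus the contribution of that child's subtree. So (b) follows by induction.

The entries that are at least $a'$ are $a'$ itself, the right entries of the leaf's ancestors, and the entries of all subtrees to the right of its path. Their number depends only on the leaf and strictly decreases from left to right, which gives (c). ∎

### Passing to Hoyer's Measure

Put $G:=5n^2\rho_0^2$ and $d_0:=\lceil\kappa\rceil+m$. Take $d_0$ further entries, one equal to $3G$ and the others equal to $2G$. Let $\varphi_0$ be the function $\varphi$ of these entries alone.

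Their ratio $\ell_1^2/\ell_2^2$ equals $(d_0+1)^2/(d_0+3)>d_0-1>\kappa$ at $\alpha=G$, and it equals $1$ at $\alpha=2G$. Thus $\varphi_0$ has a zero $\tau\in(G,2G)$. At this zero, $\sqrt\kappa\,G\le\ell_1=d_0(2G-\tau)+G$, so $2G-\tau\ge G/n$. Also,
$$D:=-\varphi_0'(\tau)=d_0-\kappa\in[m,m+1).$$

Apply Lemma 11 to the root with $\Lambda(\alpha)=D(\tau-\alpha)$. Let $x$ consist of the resulting entries, the $d_0$ further entries, and zeros.

For $|\alpha-\tau|\le\rho_0$, the further entries alone give $\sqrt\kappa/\ell_2\le2n/G$. This has two consequences.

- We have $|\varphi_0''|=\sqrt\kappa\,(d_0-\ell_1^2/\ell_2^2)/\ell_2\le2n^2/G$. Hence $|\varphi_0-\Lambda|\le n^2\rho_0^2/G$.
- The encoding entries add at most $4n\rho_0^2$ to $\ell_2^2$. Hence they add at most $4n^2\rho_0^2/G$ to $\sqrt\kappa\,\ell_2$.

It follows that $|\varphi-F|\le1$ on this interval, and so $\varphi(a)>0>\varphi(a')$. By Lemma 1(a) and the monotonicity of $\ell_1/\ell_2$, the vector $x$ is admissible and $\alpha^*\in(a,a')$. Its margin lies in $[m,2m]$, and $\|p\|_0$ determines $v_K$ by Lemma 11(c).

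Finally, $\rho_0\le16m^{4K}$. All entries are therefore at most
$$3G\le2^{12}n^2m^{8K}<2^w .$$

### Proof of Theorem 4

For large $n$ we have $\kappa\le(1-\sigma^*)n$. After placing the $d_0$ further entries and the leaf entries at fixed positions, there is room for $n_1:=\lfloor\sigma^*n/4\rfloor$ pairs of positions, which we call *slots*. Choose $N$ slots uniformly at random, store the encoded cells of $X$ in them in order, and fill all other positions with zeros. The law of the array of slots is permutation-invariant.

Suppose the algorithm makes at most $Kn_1/48$ reads in expectation on every input in question. Stop it after $Kn_1/16$ reads. It still succeeds with probability at least $1/3$, and we can fix its random choices so that this holds for our random input.

Divide its reads into $Kr$ stages of at most $n_1/(8r)$ reads each. Its memory, together with the name of a leaf in case it has already halted, fits into $2L^{3/2}$ bits.

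For a fixed stage and starting state, the tail bound at the beginning of Appendix B shows that more than $N/(2r)$ distinct occupied slots are read with probability at most $e^{-N/(8r)}$. Since $N/r\ge\sqrt N$, a union bound over all stages and states leaves failure probability $o(1)$.

Hence there is a fixed choice of occupied slots such that, with probability at least $1/4$ over $X$, the algorithm is correct and no stage reads more than $N/(2r)$ cells of $X$. Cutting off the stages at this limit gives a staged procedure that names $v_K$ with probability at least $1/4$. This contradicts Theorem 3.

Some input therefore requires more than $Kn_1/48$ reads in expectation, which is the claimed bound. ∎
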